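# A Sharp Threshold for Linear Convergence of the MZPRP Projection Method on Highly Undersampled Spike Recovery Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The MZPRP projection method of Sulaiman et al. converges globally for every value $\mu>1$ of its conjugate gradient parameter. We determine its rate on a class of random $\ell_1$ recovery problems, from the standard starting point. We take a unit initial step, a relaxation factor $4/3<\ell<2$ and a backtracking factor $\rho<1/\ell$. The signal has a fixed number of $\pm1$ spikes, the $m\times n$ sensing matrix is an orthonormalized Gaussian matrix with $\log n\ll m\ll n^{2/3}$, the noise is small, and the regularization parameter is a fixed multiple, less than $\rho$, of $m/n$. With probability tending to one, the method converges linearly if $\mu>\ell/(\ell-1)$, but needs $\Theta(\log^2(1/\varepsilon))$ iterations to reach residual $\varepsilon$ if $1<\mu<\ell/(\ell-1)$. We find the leading constant in both cases. The slow range contains the whole interval $1<\mu\le2$ that the method was designed to admit. On the same problems, a simple restart rule gives linear convergence for every $\mu>1$.

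**Keywords:** projection method; conjugate gradient; lower bound; convergence rate; compressive sensing

**MSC:** 65K05; 90C25; 90C56

## 1. Introduction

This paper concerns the constrained system
$$\Omega(q)=0,\qquad q\in E,\tag{1}$$
where $E$ is closed and convex and $\Omega$ is continuous. Derivative-free projection methods solve (1) by combining a conjugate gradient (CG) direction, a backtracking search and the hyperplane projection of Solodov and Svaiter [1]. Their standard application is
$$\min_x\ \tfrac12\|\bar y-Qx\|^2+\eta\|x\|_1,\qquad Q\in\mathbb R^{m\times n}.\tag{2}$$
Figueiredo et al. [2] split $x=q^+-q^-$. Xiao et al. [3] wrote the optimality conditions as (1), with $q=(q^+,q^-)$, $E=\mathbb R^{2n}_+$ and
$$\Omega(q)=\min\{q,Zq+r\},\qquad Zq+r=\eta\mathbf 1+\big(Q^T(Qx-\bar y),\,-Q^T(Qx-\bar y)\big).\tag{3}$$
Xiao and Zhu [4] applied a CG projection method to (3), and many variants have followed.

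One of these is the MZPRP method of Sulaiman et al. [5]. It modifies a direction of Zheng and Shi [6] and uses the residual-weighted line search of Li and Li [7]. A stated contribution of [5] is to weaken the condition $\mu>2$ on the CG parameter to $\mu>1$. Global convergence is proved there, but no rate is given.

Known results suggest that the rate on (3) should be linear. The map is piecewise affine, so it satisfies a local error bound [8]. Under such a bound, Kimiaei et al. [9] prove linear convergence for a wide family of safeguarded CG projection methods for unconstrained monotone equations, using an unweighted line search. Iterative soft thresholding identifies the support of a nondegenerate solution of (2) in finitely many steps and then converges linearly [10]. For projection methods on random instances of (3), the evidence is numerical; see [4,5,11]. We know of no earlier result that determines their rate on such instances.

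We show that the guarantee of [5] cannot be improved to a linear rate, even on typical instances of a random recovery model. Under the parameter restrictions (7) and Assumption 1 below, our contributions are as follows.

- For $\mu>\ell/(\ell-1)$, the method converges linearly.
- For $1<\mu<\ell/(\ell-1)$, it needs $\Theta(\log^2(1/\varepsilon))$ iterations. It finds the exact support infinitely often and loses it each time.
- The upper and lower bounds have the same leading constant in the limit of strong undersampling.
- Restarting the direction after an active projection removes the slow regime.

Section 2 recalls the method and explains the threshold. Section 3 proves the results under deterministic hypotheses. Section 4 verifies these hypotheses for random matrices, and Section 5 concludes.

## 2. Motivation and the MZPRP Method

Write $\Omega_k=\Omega(q_k)$ and $y_{k-1}=\Omega_k-\Omega_{k-1}$, and let $P_E$ be the projection onto $E$.

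---

**Algorithm 1:** MZPRP [5], with unit initial step.

**Step 1:** Set $d_0=-\Omega_0$. For $k\ge1$, set $d_k=-\theta_k\Omega_k+\beta_kd_{k-1}$, where
$$\beta_k=\frac{\Omega_k^Ty_{k-1}}{\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\|\Omega_{k-1}\|^2\}},\qquad \theta_k=1+\frac{(\Omega_k^Ty_{k-1})^2}{\mu\|\Omega_k\|^2\|d_{k-1}\|\|y_{k-1}\|}.\tag{4}$$

**Step 2:** Take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ for which $z_k=q_k+\alpha_kd_k$ satisfies
$$-\Omega(z_k)^Td_k\ge\sigma\alpha_k\|\Omega(z_k)\|\|d_k\|^2.\tag{5}$$

**Step 3:** Set
$$q_{k+1}=P_E\big(q_k-\gamma_k\Omega(z_k)\big),\qquad \gamma_k=-\ell\alpha_k\frac{\Omega(z_k)^Td_k}{\|\Omega(z_k)\|^2}.\tag{6}$$

---

Let $N(\varepsilon)$ be the first $k$ with $\|\Omega_k\|\le\varepsilon$. As in [5], we start from $\bar x=Q^T\bar y$, that is, $q_0=(\bar x_+,(-\bar x)_+)$. We assume throughout that
$$\tfrac43<\ell<2,\qquad 0<\rho<1/\ell,\qquad \sigma>0,\qquad\mu>1.\tag{7}$$
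The values $\ell=1.99$, $\rho=0.5$ and $\sigma=0.01$ reported in [5] satisfy (7). Define
$$\chi=\ell(1-1/\mu),$$
so that $\chi<1$ exactly when $\mu<\ell/(\ell-1)$.

The following informal picture motivates the analysis. Suppose the columns of $Q$ on the true support have Gram matrix close to $\lambda I$, with $\lambda$ small. While the spurious entries of the iterate are tiny, the residual shrinks by a factor of about $1-\ell\lambda$ per step. Then $\beta_k\approx-\ell\lambda$ and $\theta_k\approx1+\ell\lambda/\mu$, so the spurious entries shrink by about $1-\chi\ell\lambda$.

If $\chi<1$, the spurious entries eventually dominate the residual. The vector $\Omega(z_k)$ becomes almost orthogonal to $d_k$, and (5) accepts a long run of nearly useless steps. When the unit step finally fails, the projection deletes the spurious entries. The CG term then recreates them, and the process repeats with a longer run.

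## 3. Convergence Analysis

Fix an integer $s\ge1$ and numbers $\nu\in(0,1]$ and $\bar\eta\in(0,\rho)$. Let $\bar y=Q\tilde x+\xi$, where $\tilde x$ has entries $\pm1$ on a set $S$ of size $s$ and vanishes elsewhere. Let $H=Q_S^TQ_S$ have eigenvalues $\lambda_1\le\dots\le\lambda_s$ and orthonormal eigenvectors $\varphi_1,\dots,\varphi_s$.

**Assumption 1.** *There are $\delta>0$ and $0<\lambda\le\delta^4$ such that $\eta=\bar\eta\lambda$ and:*

*(A1) $QQ^T=I$, $\|H-\lambda I\|\le\delta\lambda$, and $\|Q_S^TQ_j\|\le\delta\lambda$ for all $j\notin S$.*

*(A2) $\|\xi\|\le\delta\sqrt\lambda$ and $\|Q^T\xi\|_\infty\le\delta\lambda$.*

*(A3) If $s\ge2$, then $\lambda_2-\lambda_1\ge\lambda^2/\delta$ and $|\varphi_1^T\tilde x_S|\ge\nu\sqrt s$.*

By (A1), $0\preceq Z\preceq2I$. Hence $\Omega(q)=q-(q-Zq-r)_+$ is the identity minus a nonexpansive map. It is therefore monotone and Lipschitz, as required in [5].

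The constants in $O(\cdot)$ and $\asymp$ depend only on $\ell,\rho,\sigma,\mu,s,\nu,\bar\eta$, and never on $k$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. We take $\delta$ sufficiently small in terms of the same parameters, and we put $\Lambda=\log(1/\lambda)$.

We first reduce the dimension. Changing the signs of columns, we may assume $\tilde x_S=\mathbf 1$. Assumption 1 gives
$$\bar x_S=\lambda(\mathbf 1+O(\delta)),\qquad \|\bar x_{S^c}\|_\infty=O(\delta\lambda),\qquad \|\bar x\|^2=\|\bar y\|^2=s\lambda(1+O(\delta)).$$
Define
$$\begin{aligned}p_0&=\|\bar x_{S^c}\|=\sqrt{s\lambda}\,(1+O(\delta)),& b&=(I-H)\bar x_S/p_0=\sqrt{\lambda/s}\,(\mathbf 1+O(\delta)),\\ x^*&=H^{-1}(\bar x_S-\eta\mathbf 1)=(1-\bar\eta)\mathbf 1+O(\delta),& u_0&=\bar x_S-x^*=-(1-\bar\eta)\mathbf 1+O(\delta).\end{aligned}\tag{8}$$
For $(p,u)\in\mathbb R\times\mathbb R^s$, let $\iota(p,u)$ be the point $q$ with
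$$q_S^+=x^*+u,\qquad q_S^-=0,\qquad q^\pm_{S^c}=(p/p_0)(\pm\bar x_{S^c})_+.$$
Then $\iota$ is an affine isometry and $q_0=\iota(p_0,u_0)$. Put $q^*=\iota(0,0)$ and
$$F(p,u)=(p,w),\qquad w=Hu+pb.$$

**Lemma 1.** *Suppose that $p=O(p_0)$, $u=O(1)$ and, entrywise,*
$$w\le x^*+u,\qquad w\le2\eta\mathbf 1.\tag{9}$$
*Then $\Omega(\iota(p,u))=\iota(F(p,u))-q^*$. In particular, $\Omega(q^*)=0$. Moreover, $P_E(\iota(p,u))=\iota(p_+,u)$ whenever $x^*+u\ge0$.*

**Proof of Lemma 1.** Since $Q\bar x=\bar y$, at $q=\iota(p,u)$ we have
$$Qx-\bar y=Q_S(x^*+u)+(p/p_0)(\bar y-Q_S\bar x_S)-\bar y.$$
Thus $Zq+r$ equals $w$ on the block $q_S^+$ and $2\eta\mathbf 1-w$ on the block $q_S^-$. Its other entries are $\eta+O(\delta\lambda)$, while the corresponding entries of $q$ are $O(\delta\lambda)$. Taking minima proves the first claim. The claim about $P_E$ follows from the definition of $\iota$. □

We now study the *model run*, which is Algorithm 1 applied to $F$ on $\mathbb R_+\times\mathbb R^s$ from $(p_0,u_0)$. Lemma 6 will show that it coincides with the actual run. Write
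$$F_k=(p_k,w_k),\qquad d_k=(-p_k+e_k,\,-w_k+f_k),\qquad h_k=Hu_k,\qquad W_k=\|h_k\|.$$
Then $(e_0,f_0)=0$ and
$$(e_{k+1},f_{k+1})=(1-\theta_{k+1})F_{k+1}+\beta_{k+1}d_k.\tag{10}$$
At the unit trial point, $F$ equals $(e_k,v_k)$ and the left side of (5) equals $D_k$, where
$$v_k=h_k-Hw_k+Hf_k+e_kb,\qquad D_k=e_k(p_k-e_k)+v_k^T(w_k-f_k).\tag{11}$$
We track the quantities
$$X_k=\frac{p_k}{W_k},\quad P_k=-\frac{p_kb^Th_k}{W_k^2},\quad G_k=1-P_k-\frac{w_k^THw_k}{W_k^2},\quad \psi_k=\frac{e_k}{\lambda p_k},\quad t_k=\lambda\gamma_k,$$
where $\psi_k$ is used only when $p_k>0$.

If $\chi<1$, set $\kappa_0=\ell\max_{0\le c\le1}c(1-c/\mu)$. This equals $\ell\mu/4$ for $\mu\le2$ and $\chi$ for $\mu\ge2$, so $\chi\le\kappa_0<1$. Put $\kappa=(1+\kappa_0)/2$ and $K=\kappa/\sqrt{1-\kappa^2}$. If $\chi\ge1$, put $K=1$. We call an index $k$:

- *aligned* if $-b^Th_k\ge\frac12\nu^2\|b\|W_k>0$;
- *backtracking* if $\frac12\le P_k\le2/(1-\bar\eta)$, $W_k\le W_0$, $|e_k|+\|f_k\|\le W_k$, and the unit step fails (5);
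- *quiet* if $p_k>0$, $G_k>0$, $|\psi_k|\le\lambda^{-1/4}$, $|\psi_k|X_k\le K$, and $|e_k|+\|f_k\|\le\lambda^{3/4}G_kW_k$.

At an aligned index with $p_k>0$, we have $P_k\asymp\sqrt\lambda X_k$. **In Lemmas 2–4, the indices under discussion are assumed to be aligned.** The analysis of the step from $k$ to $k+1$ uses alignment only up to index $k$, so Lemma 5 can remove this assumption by induction.

The next lemma shows how the support is found and then lost.

**Lemma 2.** *The index $0$ is backtracking. If $k$ is backtracking, then $\alpha_k=\rho$, $\alpha_{k+1}=\alpha_{k+2}=1$, and*
$$p_{k+1}=(1-\ell\rho+O(\delta))p_k,\qquad p_{k+2}=0,\qquad p_{k+3}\asymp\sqrt\lambda\,W_k.$$
*Every point produced in these three steps has $p=O(W_k/\sqrt\lambda)$ and $u=u_k+O(W_k)$. The index $k+3$ is quiet, and $\psi_{k+3}=O(1)$.*

**Proof of Lemma 2.** By (8), $w_0=\eta\mathbf 1$ and $P_0=(1+O(\delta))/(1-\bar\eta)$. Also $D_0=\eta\mathbf 1^T(h_0-\eta H\mathbf 1)<0$. So the index $0$ is backtracking.

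Let $k$ be backtracking, and write $p=p_k$, $W=W_k$, $h=h_k$ and $a=\ell\rho\in(0,1)$. Then $p\asymp W/\sqrt\lambda=O(\sqrt\lambda)$. In the first two steps, the second blocks of all residuals and directions are $O(W)=O(\delta p)$.

*First step.* For $\alpha=\rho$, the trial residual is $p((1-\rho,0)+O(\delta))$. The left side of (5) is $(1-\rho+O(\delta))p^2$ and the right side is $O(p^3)$, so the step is accepted. We obtain $\gamma_k=a/(1-\rho)+O(\delta)$ and $p_{k+1}=(1-a+O(\delta))p$. By (4),
$$\beta_{k+1}=-(1-a)\min\{a,1/\mu\}+O(\delta)<0,\qquad \theta_{k+1}=1+a/\mu+O(\delta).$$
The first entry of $d_{k+1}$ is therefore $-(\tau+O(\delta))p_{k+1}$, where $\tau=1+a/\mu-\min\{a,1/\mu\}$. For $a,a'\in(0,1)$ we have $0<\min\{a,a'\}-aa'\le\frac14$. Hence $\frac34\le\tau<1$.

*Second step.* Since $\tau<1$, the same comparison shows that the unit step is accepted, with $\gamma_{k+1}=\ell\tau/(1-\tau)+O(\delta)$. Before projection, the new first coordinate is $(1-\ell\tau+O(\delta))p_{k+1}$. This is negative because $\ell>4/3$, so $p_{k+2}=0$.

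*Third step.* So far $u$ has moved by $O(W)$, and hence $Hu$ has moved by $O(\lambda W)$. It follows that
$$F_{k+2}^Ty_{k+1}=-p_{k+1}b^Th+O(\lambda W^2)=(1-a+O(\delta))P_kW^2\asymp W^2.$$
The norms of $F_{k+1}$, $d_{k+1}$ and $y_{k+1}$ are all $\asymp W/\sqrt\lambda$. Thus $\beta_{k+2}\asymp\lambda$ is positive, and $\theta_{k+2}=1+O(\lambda)$. By (10),
$$-e_{k+2}\asymp\sqrt\lambda\,W,\qquad f_{k+2}=O(\lambda W).$$
Now (11) gives $v_{k+2}=h+O(\lambda W)$ and $D_{k+2}=W^2(1+O(\lambda))$. The right side of (5) is $O(W^3)$. So the unit step is accepted, $\gamma_{k+2}=\ell+O(\lambda)$, and
$$p_{k+3}=-\gamma_{k+2}e_{k+2}\asymp\sqrt\lambda\,W.$$

Finally, $y_{k+2}=(p_{k+3},O(\lambda W))$, so $F_{k+3}^Ty_{k+2}=O(\lambda W^2)$. Hence $\beta_{k+3}$ and $\theta_{k+3}-1$ are $O(\lambda)$. By (10), $e_{k+3}=O(\lambda p_{k+3})$ and $f_{k+3}=O(\lambda W)$. Since $G_{k+3}=1-O(\lambda)$, the index $k+3$ is quiet. □

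We next describe one step from a quiet index.

**Lemma 3.** *Let $k$ be quiet. The test (5) for the unit step takes the form*
$$G_k\ge(1+O(\delta))\,\sigma W_k(1+X_k^2).\tag{12}$$
*If it holds, then $p_{k+1}=p_k(1-t_k\psi_k)$ and*
$$\gamma_k=\ell G_k(1+O(\delta)),\qquad u_{k+1}=u_k-\gamma_k(h_k+O(\lambda W_k)),\qquad \log\frac{W_k}{W_{k+1}}=t_k(1+O(\delta)),\tag{13}$$
$$\log\frac{X_{k+1}}{X_k}=t_k(1-\psi_k+O(\delta)),\qquad \log\frac{P_{k+1}}{P_k}=t_k(1-\psi_k+O(\delta)),\tag{14}$$
$$G_{k+1}=G_k-(P_{k+1}-P_k)+O(\lambda t_k)=G_k(1+O(\lambda)).\tag{15}$$
*Moreover, with $c_k=-F_{k+1}^Ty_k/(\|F_{k+1}\|\|y_k\|)\in[-1,1]$,*
$$c_k=\frac{(1+O(\delta))\psi_kX_k^2+1-P_k+O(\delta)}{\sqrt{(1+X_k^2)(1+\psi_k^2X_k^2)}},\tag{16}$$
$$\psi_{k+1}=A_k\sqrt{\frac{1+\psi_k^2X_k^2}{1+X_k^2}},\qquad A_k=\gamma_kc_k\Big(1-\frac{c_k}\mu+O(\delta)\Big).\tag{17}$$
*The index $k+1$ is quiet provided that $|\psi_{k+1}|X_{k+1}\le K$.*

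**Proof of Lemma 3.** We drop the index $k$ and use primes for $k+1$. Since $G>0$, we have $P<1$. Hence $p=O(W/\sqrt\lambda)$ and $w=O(W)$. Quietness gives $|e|\le K\lambda W$ and $|e|\le\lambda^{3/4}p$.

Because $(h-Hw)^Tw=GW^2$ and $\lambda^{1/4}\le\delta$, equation (11) yields
$$v=h+O(\lambda W),\qquad D=GW^2+O\big((|e|+\|f\|)W/\sqrt\lambda\big)=GW^2(1+O(\delta)).$$
The trial residual has norm $W(1+O(\delta))$. Since $\|pb\|=O(\sqrt\lambda p)$, both $\|F\|$ and $\|d\|$ equal $W\sqrt{1+X^2}(1+O(\delta))$. This proves (12) and the formula for $\gamma$.

We have $p-\gamma e=p(1-t\psi)>0$, so the projection is inactive. Also
$$h'=h-\gamma Hv=(1-t)h+O(\delta tW).$$
By alignment, $b^Th'=(1-t+O(\delta t))b^Th$. Together with $\log(1-t\psi)=-t\psi+O(\delta t)$, these facts give (13) and (14).

Next,
$$y=-\gamma(e,\,Hv+eb)=-t\big(\psi XW,\ h+O(\delta W)\big),$$
so $\|y\|=tW\sqrt{1+\psi^2X^2}(1+O(\delta))=O(tW)$. Hence $w^THw/W^2$ changes by $O(\lambda t)$. Since $P|\psi|=O(\sqrt\lambda)$, we have $P'-P=O(t)=O(\lambda G)$. This proves (15). Taking the inner product of $y$ with $F'$ and using $w^Th=(1-P)W^2$ proves (16).

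Since $\mu\|d\|\|y\|=O(\lambda)\|F\|^2$, the maximum in (4) is $\|F\|^2$. Thus
$$\beta'=-c\,\frac{\|F'\|\|y\|}{\|F\|^2},\qquad \theta'-1=\frac{c^2\|y\|}{\mu\|d\|}.$$
Substituting in (10) gives
$$e'=\frac{p\|y\|}{\|F\|}\,c\Big(1-\frac c\mu+O(\delta)\Big),\qquad f'=O(\|y\|).$$
This proves (17). It also shows that $\psi'=O(1)$ and $|e'|+\|f'\|=O(\lambda G'W')$, which gives the last claim. □

In particular, for an accepted unit step from a quiet index,
$$X_k\le1\ \text{ and }\ \psi_k=O(1)\quad\Longrightarrow\quad \psi_{k+1}=\chi+O(\delta+X_k).\tag{18}$$
Indeed, in this case $P_k=O(\sqrt\lambda)$, $\gamma_k=\ell+O(\delta)$ and $c_k=1+O(\delta+X_k)$.

The following lemma contains the threshold.

**Lemma 4.** *Let $i$ be a backtracking index.*

*(i) If $\chi>1$, then every $k\ge i+3$ is quiet, has $\alpha_k=1$, and satisfies $X_k=O(\sqrt\lambda)$.*

*(ii) If $\chi<1$, there is a next backtracking index $i'$. Every $k$ with $i+3\le k<i'$ is quiet and has $\alpha_k=1$. Both $\sum_{k=i+3}^{i'-1}t_k$ and $\log(W_i/W_{i'})$ equal*
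$$\big(1+O(\delta+1/\Lambda)\big)T,\qquad\text{where } T=\frac{2-\chi}{2(1-\chi)}\Lambda.\tag{19}$$
*Furthermore,*
$$i'-i=(1+O(\delta))\frac{\log(1/W_{i'})}{\ell\lambda}+O(\Lambda/\lambda).\tag{20}$$

**Proof of Lemma 4.** At $i+3$ we have $X\asymp\sqrt\lambda$, $G=1-O(\lambda)$ and $W=O(\lambda)$, so (12) holds. By Lemma 3 and (18), the index $i+4$ is quiet, $X_{i+4}\asymp\sqrt\lambda$ and $\psi_{i+4}=\chi+O(\delta)$.

(i) Suppose that $k$ is quiet, $W_k\le W_{i+4}$, $X_k\le X_{i+4}$ and $|\psi_k-\chi|\le(\chi-1)/2$. Then (12) holds. By (13) and (14), both $W$ and $X$ decrease. By (18), $\psi_{k+1}=\chi+O(\delta)$. So the same conditions hold at $k+1$, and (i) follows by induction.

(ii) *An invariant.* We claim that, from $i+4$ up to and including the first index at which the unit step fails,
$$k\text{ is quiet},\qquad|\psi_k|\le\kappa,\qquad \psi_k\ge0\ \text{ if }P_k\le1-\kappa_0/8.\tag{21}$$
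This holds at $i+4$. Suppose that it holds at $k$ and that the unit step is accepted. By (14), $\log P$ and $\log X$ increase by amounts $\asymp t_k$. There are two cases.

- If $P_k\le1-\kappa_0/8$, then (16) gives $c_k>0$. Since $G_k\le1$, we obtain $0\le A_k\le\kappa_0+O(\delta)$.
- Otherwise $G_k<\kappa_0/8$, so $|A_k|\le\kappa_0/2+O(\delta)$. No sign condition is needed at $k+1$, because $P$ has increased.

In both cases, (17) gives $|\psi_{k+1}|\le|A_k|\le\kappa$ and
$$|\psi_{k+1}|X_{k+1}\le(\kappa_0+O(\delta))\sqrt{1+K^2}\le\kappa\sqrt{1+K^2}=K.$$
This proves (21).

*Growth of the spurious part.* While $P_k<1/2$, the sequence $p_k$ is nonincreasing by (21), so $p_k=O(\lambda^{3/2})$. Hence $W_k(1+X_k^2)=W_k+p_kX_k=O(\lambda)$, and (12) holds. These steps have $t_k\asymp\lambda$, and $P_{i+4}\asymp\lambda$. After $O(\Lambda/\lambda)$ steps we therefore reach a first index $\hat k$ with $P_{\hat k}\ge1/2$. At this index, $G_{\hat k}\asymp1$ and $W_{\hat k}\asymp\sqrt\lambda\,p_{\hat k}=O(\lambda^2)$.

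*The long run.* From $\hat k$ on, as long as unit steps are accepted, we have $1/2\le P_k<1$. Thus $X_k\asymp\lambda^{-1/2}$ and $\psi_k=O(\sqrt\lambda)$. By (14), the sum of $t_k$ over this run is $O(1)$, so $W_k\asymp W_{\hat k}$. The right side of (12) therefore stays $\asymp W_{\hat k}/\lambda=O(\lambda)$.

On the other hand, (13)–(15) and $P_k=1-G_k-O(\lambda)$ give
$$\log\frac{G_k}{G_{k+1}}=\ell\lambda(P_k+O(\delta))=\ell\lambda(1+O(\delta))+O(t_k).$$
So $G_k$ decreases geometrically, and the unit step first fails at some $i'>\hat k$. This index is backtracking. Applying (12) at $i'-1$ and at $i'$ shows that $G_{i'}\asymp W_{i'}/\lambda$. Summing the last display gives
$$\ell\lambda(1+O(\delta))(i'-\hat k)=\log(\lambda/W_{i'})+O(1),$$
which proves (20).

*Progress in the cycle.* Between $i+4$ and $i'$, the ratio $X_k$ increases from order $\lambda^{1/2}$ to order $\lambda^{-1/2}$, with logarithmic increments $\asymp t_k$. Comparison with the telescoping sums of $X_k$ and $1/X_k$ gives
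$$\sum_{X_k\le1}t_kX_k=O(1),\qquad\sum_{X_k>1}t_k/X_k=O(1).$$
In the first range, $\psi_k=\chi+O(\delta+X_k)$ by (18). In the second, $|\psi_k|\le K/X_k$. Summing (14) over each range yields
$$(1-\chi+O(\delta))\sum_{X_k\le1}t_k=\frac\Lambda2+O(1),\qquad (1+O(\delta))\sum_{X_k>1}t_k=\frac\Lambda2+O(1).$$
The four steps before $i+4$ change $\log W$ by $O(\lambda)$, and $t_{i+3}=O(\lambda)$. Together with (13), this proves (19). □

It remains to justify alignment and the use of the model.

**Lemma 5.** *If $\chi\ne1$, then every index of the model run is aligned.*

**Proof of Lemma 5.** Choose the signs of the eigenvectors so that $a_j=\varphi_j^T\mathbf 1/\sqrt s\ge0$. Then $a_1\ge\nu$ and $\sum_ja_j^2=1$. Put $U_{k,j}=-\varphi_j^Tu_k$ and $R_{k,j}=U_{k,j}/U_{k,1}$. By (8), $R_{0,j}=a_j/a_1+O(\delta)$.

We prove by induction that $k$ is aligned, $U_{k,1}>0$, and $|R_{k,j}|\le2/\nu$ for all $j$. These statements hold at $0$. Assume them at all $l<k$, so that Lemmas 2–4 describe every step before $k$.

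For an accepted quiet step, (13) gives
$$U_{l+1,j}=(1-\gamma_l\lambda_j)U_{l,j}+O(\lambda t_l)U_{l,1}.$$
Hence $U_{l+1,1}>0$ and, for $j\ge2$,
$$R_{l+1,j}=(1-\epsilon_{l,j})R_{l,j}+O(\lambda t_l),\qquad \epsilon_{l,j}=\frac{\gamma_l(\lambda_j-\lambda_1)}{1-\gamma_l\lambda_1}\in\Big[\frac{\lambda t_l}\delta,1\Big),$$
where we used (A3). Each of the three steps in Lemma 2 keeps $U_{l,1}$ positive and changes $R_{l,j}$ by $O(\lambda)$. For these steps, set $\epsilon_{l,j}=0$.

Now unroll the recursion. The errors from quiet steps contribute at most
$$O(\delta)\sum_{l<k}\epsilon_{l,j}\prod_{l<l'<k}(1-\epsilon_{l',j})=O(\delta).$$
Every completed cycle has $\sum t_l\ge1$ by (19), so it damps earlier errors by a factor of at most $e^{-\lambda/\delta}$. The remaining errors therefore contribute $O(\lambda)/(1-e^{-\lambda/\delta})=O(\delta)$. We conclude that
$$R_{k,j}=\omega_{k,j}\,a_j/a_1+O(\delta),\qquad0\le\omega_{k,j}\le1,\qquad\omega_{k,1}=1.$$
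In particular, $|R_{k,j}|\le2/\nu$ and
$$-\frac{\mathbf 1^Tu_k}{\sqrt s\,\|u_k\|}=\frac{\sum_ja_jR_{k,j}}{\|R_k\|}\ge\frac{a_1-O(\delta)}{1/a_1+O(\delta)}\ge\nu^2-O(\delta).$$
Since $b/\|b\|=\mathbf 1/\sqrt s+O(\delta)$ and $h_k/W_k=u_k/\|u_k\|+O(\delta)$, the index $k$ is aligned. □

**Lemma 6.** *If $\chi\ne1$, then the iterates of Algorithm 1 on (3) are $q_k=\iota(p_k,u_k)$.*

**Proof of Lemma 6.** Every iterate and trial point involved in step $k$ of the model run satisfies
$$p=O(W_k/\sqrt\lambda)=O(p_0),\qquad u=u_k+O(W_k)=O(1),\qquad w=O(\lambda\|u_k\|).$$
By Lemma 1, it suffices to verify (9) and $x^*+u\ge0$ at these points. By (8), there is a constant $c_*>0$ such that these inequalities hold whenever $\|u_k\|\le c_*$. It remains to treat the initial steps.

At the starting point, $w_0=\eta\mathbf 1$ and $x^*+u_0=\bar x_S>\eta\mathbf 1$, so the inequalities hold. At all other remaining points we show that $x^*+u>0>w$ entrywise.

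In steps $0$ and $1$ we have $u=u_0+O(\lambda)$, so
$$w=\lambda\big((\bar\eta-1+p/p_0)\mathbf 1+O(\delta)\big).$$
By the proof of Lemma 2, every point in these steps other than the starting point has $p/p_0\le1-\rho$. Since $\bar\eta<\rho$, it has $w<0$. Both updates therefore increase $u$ entrywise. The trial points of step $0$ have $x^*+u=\bar x_S-\alpha\eta\mathbf 1>0$. The trial move of step $1$ changes $u$ by $-\theta_1w_1-\beta_1\eta\mathbf 1$, which is positive because $\beta_1<0$.

Now let $k\ge2$ and $\|u_k\|>c_*$. If $\chi<1$, then $k$ precedes the index $\hat k$ of the first cycle, because $W=O(\lambda^2)$ from that index on. So in either regime $p_k=O(\lambda^{3/2})$ and $\sum_{3\le l<k}t_l=O(1)$. By (13),
$$u_k=\prod_{3\le l<k}(1-t_l)\,u_0+O(\delta),$$
whose entries are negative and bounded away from zero. The vectors $w_k$, $v_k$ and $w_k-f_k$ all equal $\lambda(u_k+O(\delta))$, so they are negative too. Hence both the trial move and the update increase $u$, and $x^*+u$ stays positive. □

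We can now state the main theorem.

**Theorem 1.** *Let (7) hold with $\mu\ne\ell/(\ell-1)$, and fix $s,\nu,\bar\eta$ as above. There is $\delta_0>0$ such that, under Assumption 1 with $\delta\le\delta_0$, Algorithm 1 started from $q_0$ converges to $q^*$. For $0<\varepsilon\le\lambda$, the following hold.*

*(i) If $\mu>\ell/(\ell-1)$, the convergence is R-linear and*
$$N(\varepsilon)=(1+O(\delta))\frac{\log(1/\varepsilon)}{\ell\lambda}+O\Big(\frac\Lambda\lambda\Big).$$

*(ii) If $1<\mu<\ell/(\ell-1)$, then*
$$N(\varepsilon)=\big(1+O(\delta+1/\Lambda)\big)\,\frac{1-\chi}{2-\chi}\cdot\frac{\log^2(1/\varepsilon)}{\ell\lambda\Lambda}+O\Big(\frac{\log(1/\varepsilon)}\lambda\Big).$$
*For large $k$, $\log(1/\|q_k-q^*\|)\asymp\sqrt{\lambda\Lambda k}$, so the convergence is not R-linear. The iterates have the support of $q^*$ infinitely often, and each time they lose it in the next iteration.*

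**Proof of Theorem 1.** By Lemmas 5 and 6, Lemmas 2–4 describe the actual run. At every index,
$$W_k/2\le\|\Omega_k\|=O(W_k/\sqrt\lambda),\qquad\|q_k-q^*\|\asymp W_k/\lambda.\tag{22}$$

In case (i), Lemma 4 gives $G_k=1-O(\lambda)$ for $k\ge3$. By (13), $\log(W_k/W_{k+1})=\ell\lambda(1+O(\delta))$. The conclusion follows from (22).

In case (ii), let $0=k_0<k_1<\cdots$ be the backtracking indices, and put $\delta'=\delta+1/\Lambda$. Summing (19) and then (20) gives
$$\log\frac1{W_{k_j}}=(1+O(\delta'))jT+O(\Lambda),\qquad k_j=(1+O(\delta'))\frac{j^2T}{2\ell\lambda}+O\Big(\frac{j\Lambda}\lambda\Big).\tag{23}$$
For $k_j\le k\le k_{j+1}$, both $\log(1/\|\Omega_k\|)$ and $\log(1/\|q_k-q^*\|)$ differ from $\log(1/W_{k_j})$ by $O(\Lambda)$. This proves the stated decay of the distance.

It also shows that $N(\varepsilon)$ lies in a cycle $j$ with $jT=(1+O(\delta'))\log(1/\varepsilon)+O(\Lambda)$. Substituting in (23) gives
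$$N(\varepsilon)=(1+O(\delta'))\frac{\log^2(1/\varepsilon)}{2T\ell\lambda}+O\Big(\frac{\log(1/\varepsilon)}\lambda\Big),$$
which is the claimed formula. Finally, $p_{k_j+2}=0<p_{k_j+3}$ for every $j$, by Lemma 2. □

The proof suggests a repair that costs no extra evaluations.

**Corollary 1.** *Modify Algorithm 1 by setting $d_{k+1}=-\Omega_{k+1}$ whenever $P_E$ moves the point in (6). Under (7) and Assumption 1 with $\delta$ sufficiently small, the conclusion of Theorem 1(i) holds for every $\mu>1$. Moreover, $q_k$ has the support of $q^*$ for all $k\ge2$.*

**Proof of Corollary 1.** The first two steps are those of Lemma 2. They give $p_2=0$, and the restart gives $(e_2,f_2)=0$.

Suppose that $p_k=e_k=0$, $\|f_k\|\le\lambda^{3/4}W_k$ and $W_k\le W_2$. By (11), $v_k=h_k+O(\lambda W_k)$ and $D_k=W_k^2(1+O(\delta))$. So the unit step is accepted, $\gamma_k=\ell+O(\delta)$, $p_{k+1}=0$ and $\log(W_k/W_{k+1})=\ell\lambda(1+O(\delta))$. Since $y_k=O(\lambda W_k)$, equations (4) and (10) give $e_{k+1}=0$ and $f_{k+1}=O(\lambda W_k)$. This completes the induction. The proof of Lemma 6 applies with $p_k=0$ for $k\ge2$. □

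## 4. Application in Compressive Sensing

We now show that Assumption 1 describes typical instances of a random model. As in the experiments of [2,11], the sensing matrix is obtained by orthonormalizing the rows of a Gaussian matrix. Thus $Q$ is uniformly distributed among the $m\times n$ matrices with orthonormal rows.

**Theorem 2.** *Fix parameters satisfying (7) with $\mu\ne\ell/(\ell-1)$, and fix $s\ge1$, $\bar\eta\in(0,\rho)$ and $\omega\in(0,1)$. Let $n\to\infty$ with $m/\log n\to\infty$ and $m=o(n^{2/3})$. Let $\tilde x$ be deterministic with $s$ nonzero entries, each equal to $\pm1$. Let $\xi\sim\mathcal N(0,\varsigma^2I)$ be independent of $Q$, with $n\varsigma^2\to0$, and put $\eta=\bar\eta m/n$.*

*Then, with probability tending to one, for all sufficiently small $\varepsilon$, the iteration count $N(\varepsilon)$ from $q_0$ is within a factor $1\pm\omega$ of*
$$\begin{cases}\dfrac{n}{\ell m}\,\log\dfrac1\varepsilon,&\text{if }\mu>\dfrac{\ell}{\ell-1},\\[3mm] \dfrac{1-\chi}{2-\chi}\cdot\dfrac{n}{\ell m\log(n/m)}\,\log^2\dfrac1\varepsilon,&\text{if }1<\mu<\dfrac\ell{\ell-1}.\end{cases}$$
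*With the restart of Corollary 1, the first expression applies for every $\mu>1$.*

**Proof of Theorem 2.** Put $\lambda=m/n$, and for now fix $\nu$ and $\delta$. We write $O_P$ and $o_P$ for orders in probability. The matrix $\Pi=Q^TQ$ is a uniformly random orthogonal projection of rank $m$. Its principal block $H$ has the law of
$$(\Gamma^T\Gamma)^{-1/2}\,\Gamma_1^T\Gamma_1\,(\Gamma^T\Gamma)^{-1/2},$$
where $\Gamma$ is an $n\times s$ standard Gaussian matrix and $\Gamma_1$ consists of its first $m$ rows. Hence $H/\lambda=\Gamma_1^T\Gamma_1/m+O_P(n^{-1/2})$.

By the central limit theorem, $\sqrt m(H/\lambda-I)$ converges in law to a nondegenerate Gaussian symmetric matrix. This limit almost surely has distinct eigenvalues. Since $\sqrt m\,\lambda\to0$, both $\|H-\lambda I\|\le\delta\lambda$ and the gap condition in (A3) hold with probability tending to one.

The largest absolute entry of a uniformly random unit vector in dimension $n$ is $O_P(\sqrt{\log n/n})$. Given $\Pi_{ii}$, the off-diagonal part of column $i$ of $\Pi$ is uniform on a sphere of radius $\sqrt{\Pi_{ii}(1-\Pi_{ii})}$. Therefore
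$$\max_{i\in S,\ j\ne i}|\Pi_{ij}|=O_P\big(\lambda\sqrt{\log n/m}\big)=o_P(\lambda).$$
This completes the verification of (A1). The vector $Q^T\xi$ is rotation invariant and has norm $\|\xi\|=o_P(\sqrt\lambda)$, so the same estimate gives (A2).

The law of $H$ is invariant under orthogonal conjugation. Hence $\varphi_1$ is uniform on the unit sphere, up to sign. The probability that $|\varphi_1^T\tilde x_S|<\nu\sqrt s$ does not depend on $n$, and it tends to zero with $\nu$.

Given any desired failure probability, first choose $\nu$ accordingly. Then choose $\delta\le\delta_0$ so that the $O(\delta)$ terms in Theorem 1 and Corollary 1 are below $\omega/3$. Since $\Lambda\to\infty$, the $O(1/\Lambda)$ term is eventually below $\omega/3$, and $\lambda\le\delta^4$. The additive errors are of lower order as $\varepsilon\to0$, and the theorem follows. □

**Remark 1.** *For $\ell=1.99$, the threshold is $199/99\approx2.01$. The results are asymptotic, and $\delta_0$ deteriorates as $\mu$ approaches the threshold or $\ell\rho$ approaches $1$. They make no prediction for the particular experiment in [5], which has $m/n=1/4$, many spikes and continuation in $\eta$.*

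## 5. Conclusions

On highly undersampled spike recovery problems, with a unit initial step and parameters satisfying (7), the rate of MZPRP changes at $\mu=\ell/(\ell-1)$. Above this value the convergence is linear. Below it, the iteration count is quadratic in $\log(1/\varepsilon)$, with a leading constant that vanishes as $\mu$ rises to the threshold. The threshold exceeds $2$, so every value gained by relaxing $\mu>2$ to $\mu>1$ loses linear convergence on these problems. Restarting after an active projection restores it. The critical value of $\mu$ for the unmodified method, and the regime in which $m$ and $s$ are proportional to $n$, remain open.
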